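# Hedging a book of American options with transaction costs is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller has written a book of American options on one stock. The options are exercised separately, and stock trades incur proportional transaction costs. We study the upper hedging price of the book on an event tree that is listed node by node. For one option, Chalasani and Jha represented this price by a linear program with a few variables and constraints per node. We show that for a book the pricing problem is PSPACE-complete. If the cost rate and the interest rate are part of the input, this holds for ordinary cash-settled American puts on a tree that is complete in the absence of costs. For fixed cost rates and general payoffs we classify the problem in a jump-to-default model with only $n+1$ paths. It is polynomial without costs, NP-complete with positive costs whose successive bid-ask intervals do not overlap, and PSPACE-complete when they overlap. In the same model we prove unconditional lower bounds, exponential in the horizon, on linear programming representations with a fixed feasible set and, in the overlapping case, on nearly optimal mixtures of exercise strategies.

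**Key words** American options – transaction costs – option portfolios – randomized stopping times – super-replication – PSPACE-completeness – games against nature – extension complexity.

## 1 Introduction

This paper asks how far the linear programming theory of American options under transaction costs extends when the seller has written more than one option. In a complete frictionless market the question is trivial, since the price of a book is the sum of the prices of its options. With transaction costs, the trades that hedge one option can offset those that hedge another. The saving depends on when each option is exercised, and the seller does not control this.

The theory for a single option is well developed. Chalasani and Jha (2001) showed that the *upper hedging price*, the least initial wealth that covers the seller against every exercise strategy, is

$$\max_{X}\ \max_{\mathbf P}\ \mathbb E^{\mathbf P}G_X. \tag{1.1}$$

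Here $G$ is the discounted payoff, $X$ is a randomized stopping time, and $\mathbf P$ is an approximate martingale measure for $X$. They found that ordinary stopping times do not suffice. Nevertheless (1.1) is a linear program with one variable per node, so it can be solved in polynomial time. Bouchard and Temam (2005) extended the duality to general probability spaces and several assets. Tokarz and Zastawniak (2006) gave a backward recursion for small costs, and Roux and Zastawniak (2009) gave one for arbitrary costs. For short positions in several American options, Bayraktar and Zhou (2016) proved a duality without stock transaction costs, on a space enlarged by all the exercise dates. That space grows exponentially with the number of options.

Our main result is that, with transaction costs, no efficient replacement for such an enlargement exists unless P = PSPACE. Pricing a book is PSPACE-complete even for ordinary American puts on a complete tree, when the cost rate and the interest rate are part of the input. In particular, unless NP = PSPACE, there is no analogue of (1.1) that maximizes over objects of polynomial size which can be checked and evaluated in polynomial time.

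Option pricing has been shown to be hard in other settings. Chalasani et al. (1999) and Lam and Liu (2014) prove #P-hardness results, and Braverman and Pasricha (2014) prove PSPACE-hardness for compound options. Those models have a short description and exponentially many price paths. Here every path is written out in the input. We know of no earlier hardness result for the seller's price in that setting.

The hardness comes from the randomization in (1.1). When successive bid-ask intervals overlap, the holders can toss a coin that moves the shadow price of the stock while the quoted price follows a single branch. One path of the tree then carries exponentially many histories, and the set of unexercised options records information about which one occurred.

### 1.1 Outline of the paper

Section 2 defines the model. Section 3 represents the price of a book and shows that it can be computed in polynomial space. Section 4 solves a scheduling problem that encodes stochastic satisfiability. Section 5 uses it to prove the main result on puts (Theorem 5.1).

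Section 6 shows that without overlapping bid-ask intervals, randomization is unnecessary and the problem is in NP. Section 7 gives the classification for fixed costs in the jump-to-default model (Theorem 7.2). For one choice of the up factor, it also shows that approximation within some constant factor is PSPACE-hard. Section 8 contains the unconditional lower bounds, Section 9 an example, and Section 10 some open questions. The results we quote from complexity theory are stated in the Appendix.

The recursion in Section 3 is that of Roux and Zastawniak (2009), with the set of unexercised options added to the state, and we regard it as routine. The idea that optimal play against coin tosses captures PSPACE is due to Papadimitriou (1985). Our contribution is to produce such a game from the hedging problem, on a tree with few paths.

## 2 Market model

We use the event trees of Chalasani and Jha (2001). The dates are $0,\dots,n$, the root is $0$, and $u^+$ is the set of immediate successors of a node $u$. All prices and payoffs are discounted. The stock price is $S(u)\ge0$. For cost rates $\lambda\ge0$ and $0\le\mu<1$, put

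$$I(u):=[(1-\mu)S(u),\,(1+\lambda)S(u)],\qquad \kappa:=\frac{1+\lambda}{1-\mu}.$$

Buying $z$ shares at $u$ costs $\max_{s\in I(u)}sz$, where $z<0$ means a sale. We assume that $S$ has a martingale measure $\mathbf Q$ that charges every path. The tree is **complete** if $\mathbf Q$ is the only martingale measure.

A **book** $G=(G^1,\dots,G^m)$ is a list of non-negative node-functions. For a set $E$ of options, write $G^E:=\sum_{i\in E}G^i$. The seller arrives at $u$ with cash $B$, with $\Delta$ shares, and with a non-empty set $A$ of **live** options. The holders then exercise a subset $E\subseteq A$, with $E=A$ at date $n$, and she pays $G^E(u)$ in cash.

- If $E=A$, the account is closed, and she needs $B+\Delta S(u)\ge G^A(u)$.
- Otherwise she may trade, knowing $E$, and the market moves to a successor of $u$.

The **upper hedging price** $h(G)$ is the least initial cash with which she can meet the closing requirement for all market moves and all exercise decisions. For $m=1$ this is the definition of Chalasani and Jha. Their convention that closing is free of cost is not essential (Remark 3.4).

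The problem **BOOK** is to decide whether $h(G)\ge x$. The input lists every node, together with $S$, $G$, $\lambda$, $\mu$ and $x$ as rational numbers in binary.

## 3 Representation of the Upper Hedging Price

**Definition 3.1** An **exercise system** consists of a finite probability space with a filtration $\{\mathcal F_t\}$, an adapted random path $\omega$ in the tree, stopping times $\tau_1,\dots,\tau_m\le n$, and a martingale $M$ with $M_t\in I(\omega_t)$. Its **value** is $\mathbb E\sum_iG^i(\omega_{\tau_i})$. Writing $S_t:=S(\omega_t)$, we call it **closed** if $M=S$ at the date $\max_i\tau_i$.

The filtration may contain more than the path, even at date 0. This allows the holders to randomize and to correlate their decisions.

**Theorem 3.2 (Price of a book)** *$h(G)$ is the maximum value of a closed exercise system.*

*Proof* Fix a hedge and a closed system. Consider the seller's cash, plus her shares valued at $M_t$, plus all payments made so far. Trading cannot increase this sum, and its increments between dates have conditional mean zero. At closing it is at least the total payoff. Hence $h(G)$ is at least the value of the system.

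For the converse, let $\Gamma$ be the finite set of all prices $S(u)$ and all endpoints of the intervals $I(u)$. For $\varphi:\Gamma\to\mathbb R\cup\{-\infty\}$, let $\operatorname{cav}\varphi$ be its concave envelope. Each finite value of $\operatorname{cav}\varphi$ is an interpolation between at most two points of $\Gamma$. For $A\ne\emptyset$ and $s\in\Gamma$, let $f_u(A,s)$ be the largest of the following numbers, or $-\infty$ if none applies:

$$G^A(u),\qquad\text{if } s=S(u); \tag{3.1}$$

$$G^{A\setminus A'}(u)+\operatorname{cav}\Big[\max_{v\in u^+}f_v(A',\cdot)\Big](s),\qquad\text{if } u^+\ne\emptyset,\ s\in I(u),\ \emptyset\ne A'\subseteq A. \tag{3.2}$$

We claim that the least cash needed on arrival at $u$, with $\Delta$ shares and live set $A$, is $\max_{s\in\Gamma}[f_u(A,s)-s\Delta]$.

We use backward induction. Expression (3.1) accounts for closing. Suppose instead that the holders leave $A'\ne\emptyset$ alive, and put $\varphi:=\max_vf_v(A',\cdot)$. After paying, the seller needs

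$$\min_{\Delta'}\Big\{\max_{s\in I(u)}s(\Delta'-\Delta)+\max_{s'\in\Gamma}[\varphi(s')-s'\Delta']\Big\}=\max_{s\in I(u)}[\operatorname{cav}\varphi(s)-s\Delta].$$

The equality is linear programming duality. The right side is finite because $S(u)$ is an average of the prices $S(v)$, $v\in u^+$. Its maximum is attained in $\Gamma$, which contains all the breakpoints and endpoints. This proves the claim, and so $h(G)=\max_sf_0(\{1,\dots,m\},s)$.

Now start from a maximizing $s$ and follow the maximizers in (3.1) and (3.2). This defines a Markov chain on states $(u,A,s)$, whose transition probabilities are the interpolation weights. Its coordinate $s$ is a martingale $M$, which equals $S$ at closing. After closing, let the path follow $\mathbf Q$ and put $M=S$. The result is a closed system of value $h(G)$. ■

**Corollary 3.3** *$h(G)$ can be computed in polynomial space. It can also be computed in time $3^m$ times a polynomial.*

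*Proof* Scale the data so that the payoffs and the elements of $\Gamma$ are integers. Let $D$ be the product of all positive differences of elements of $\Gamma$. By induction, a finite value of $f$ at date $t$ is an integer multiple of $D^{t-n}$ between $0$ and $\sum_i\max_uG^i(u)$. It therefore has polynomially many digits. Depth-first evaluation of the recursion uses polynomial space. Tabulation examines at most $3^m$ pairs $(A,A')$ at each node. ■

**Remark 3.4** If closing a position incurs transaction costs, replace "$s=S(u)$" by "$s\in I(u)$" in (3.1), and continue $M$ after closing as a constant multiple of $S$. The same proof shows that the price is then the maximum over *all* exercise systems. Below we prove upper bounds for all systems and lower bounds with closed ones, so the results hold under both conventions. Each of our books contains a **null option** with zero payoff, whose only purpose is to let the holders keep the account open until date $n$.

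## 4 Stochastic Formulas and Schedules

A **stochastic formula** $\Phi$ has Boolean variables $x_1,\dots,x_k$, each marked *free* or *random*. Its clauses $C$ are disjunctions of one to three literals on distinct variables, with weights $w_C\ge0$. We write $w(A)$ for the weight of a set of clauses and $w$ for the total weight.

The variables are set in order. A player sets each free variable, knowing the earlier values. Each random variable equals 1 with probability $p\in(0,1)$, independently of the past. Let $\operatorname{val}_p(\Phi)$ be the largest expected weight of satisfied clauses.

Fix $\rho\ge1$. Let $d_j$ be the weight of the clauses containing the variable $x_j$, and fix numbers $W_j\ge d_j$. Choose dates with $t'_0=0$ and $t'_{j-1}+1<t_j<t'_j$. The date $t_j$ stands for the literal $x_j$, and $t'_j$ for its negation. If $x_j$ is random, we call $t_j-1$ a **pin date**.

We define **jobs** $i$, each with a weight $w_i$ and a set of dates $D_i$.

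- Each clause is a job, with its own weight and the dates of its literals.
- Each variable $x_j$ has a **guard** job, with weight $3W_j$ and dates $\{t_j,t'_j\}$.

We also define **charges** $c_t$. Put $c_{t'_j}:=2W_j$ for every $j$. Put $c_{t_j}:=2W_j$ if $x_j$ is free, and $c_{t_j-1}:=3\rho W_j$ if it is random. All other charges are zero.

**Definition 4.1** A **schedule** is an adapted process $\xi_t\in[0,1]$ on a finite filtered probability space, together with a stopping time $\tau_i$ for each job, such that

$$\mathbb E[\xi_{t_j}\mid\mathcal F_{t_j-1}]\le p+\rho\,\xi_{t_j-1}\qquad\text{whenever } x_j\text{ is random}. \tag{4.1}$$

Its **score** is

$$J:=\mathbb E\Big[\sum_iw_i\,\xi_{\tau_i}1_{\{\tau_i\in D_i\}}-\sum_tc_t\xi_t\Big].$$

In the **canonical schedule** the formula is played optimally, with $x_j$ set at date $t_j$. We put $\xi_{t_j}=x_j$, $\xi_{t'_j}=1-x_j$, and $\xi=0$ at other dates. Job $i$ stops at the first date in $D_i$ with $\xi=1$, or at the last date in $D_i$ if there is none.

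**Theorem 4.2 (Optimal schedules)** *The maximum score is*

$$V:=\operatorname{val}_p(\Phi)+\sum_{j\text{ free}}W_j+(1+2p)\sum_{j\text{ random}}W_j,$$

*and the canonical schedule attains it.*

*Proof* In the canonical schedule the clauses earn $\operatorname{val}_p(\Phi)$ and guard $j$ earns $3W_j$. The expected charge for variable $j$ is $2W_j$ if it is free and $2(1-p)W_j$ if it is random. The score is therefore $V$.

For the upper bound, let $U_j(A)$ be the largest expected weight of clauses in $A$ that can be satisfied by literals of $x_{j+1},\dots,x_k$. Then $U_k=0$, and

$$0\le U_j(A)-U_j(A\setminus E)\le w(E)\qquad(E\subseteq A). \tag{4.2}$$

Take any schedule. Let $A^0$ be the set of all clauses, and let $A^j$ be the set of clauses not stopped by date $t'_j$.

Fix $j$ and write $A=A^{j-1}$ and $W=W_j$. For $b\in\{0,1\}$, let $A_b$ be the set of clauses in $A$ satisfied by $x_j=b$, and put

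$$g_b:=w(A_b)+U_j(A\setminus A_b).$$

Then $U_{j-1}(A)$ equals $\max(g_0,g_1)$ if $x_j$ is free, and $pg_1+(1-p)g_0$ if it is random. By (4.2), both $g_0$ and $g_1$ lie in $[U_j(A),U_j(A)+W]$.

Let $\ell_1$ be the weight of the jobs with $\tau_i=t_j\in D_i$, and let $E_1$ be the set of clauses among them. Define $\ell_0$ and $E_0$ in the same way for $t'_j$. Since $E_b\subseteq A_b$ and $A^j\subseteq A\setminus E_b$, (4.2) gives $w(E_b)+U_j(A^j)\le g_b$ for both values of $b$.

Now let $b=1$ if guard $j$ stops at $t_j$, and $b=0$ otherwise. Then $\ell_b\le3W+w(E_b)$ and $\ell_{1-b}\le W$. So for any $z_0,z_1\in[W,3W]$,

$$\xi_{t_j}(\ell_1-z_1)+\xi_{t'_j}(\ell_0-z_0)+U_j(A^j)\le3W-z_b+g_b. \tag{4.3}$$

Let $J_j$ be the part of the score, before taking expectations, that comes from the dates $t_j-1$, $t_j$ and $t'_j$. If $x_j$ is free, take $z_0=z_1=2W$. Then (4.3) gives

$$J_j+U_j(A^j)\le W+U_{j-1}(A).$$

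If $x_j$ is random, take $z_0=2W$ and let $z_1\in[W,3W]$ be $\mathcal F_{t_j-1}$-measurable. Now $J_j+U_j(A^j)$ equals the left side of (4.3) plus $z_1\xi_{t_j}-3\rho W\xi_{t_j-1}$. By (4.1), this extra term has conditional mean at most $pz_1$. Thus

$$\mathbb E[J_j+U_j(A^j)]\le\mathbb E[3W-z_b+g_b+pz_1]. \tag{4.4}$$

Choose $z_1=2W+g_1-g_0$. Then $3W-z_b+g_b=W+g_0$ for both values of $b$, and the right side of (4.4) is $(1+2p)W+\mathbb E\,U_{j-1}(A)$. Summing over $j$ gives $J\le V$. ■

## 5 Books of Ordinary American Puts

Let $r$ be the interest rate per period and $R=1+r$. An **ordinary American put** with strike $K$ and expiry $T$ has discounted payoff $(KR^{-t}-S_t)^+$ at every date $t\le T$, and zero afterwards.

**Theorem 5.1 (Books of puts)** *BOOK is PSPACE-complete. It remains so under all of the following restrictions, with $\lambda>0$ and $r>0$ part of the input:*

1. *every option is a positive integer multiple of an ordinary American put;*
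2. *the tree is complete, and every node has at most two successors;*
3. *$\mu=0$, and all discounted stock prices lie in $[\frac12,4]$.*

The plan is to let $\xi_t$ be the position of the shadow price $M_t$ in the bid-ask interval, along one distinguished path. A put loses interest on its strike while it waits, and it gains time value from branches that leave the path. We choose these branches so that each put prefers the dates of one job.

### 5.1 The market

Let $\Phi$ have unit weights, with every variable occurring in some clause. Apply Section 4 with

$$p=\tfrac12,\quad\rho=1,\quad W_j=d_j,\quad t_j=3j-1,\quad t'_j=3j.$$

Number the jobs $1,\dots,N$, let $\bar w$ be their total weight, and put $L:=3k+1$.

Let $\theta>0$ be a small rational number. In this section the constants in $O(\cdot)$ are bounded by a fixed polynomial in the size of $\Phi$, uniformly over exercise systems. The estimates hold whenever $1/\theta$ exceeds another fixed polynomial. Set

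$$\lambda=\theta^3,\quad r=\frac{\theta^3}8,\quad K_i=3+\frac{i}{N+1},\quad T_i=L+2+i,\quad n=T_N.$$

For $0\le i\le N$ put $\iota_i:=K_i/8\in[\frac38,\frac12]$. Then $K_iR^{-t}=K_i-\theta^3\iota_it+O(\theta^6)$.

The distinguished path, called the **spine**, has prices $\sigma_t$ with $\sigma_0=1$. For $1\le t\le L+1$, the step from $t-1$ to $t$ is **short** if $t-1$ is a pin date, and **long** otherwise. The price falls by $\theta^3/2$ on a short step and by $\theta^2$ on a long one. It is constant after date $L+1$. At each of these $L+1$ steps the stock may instead **exit** to the price 2.

The subtree after an exit at date $t$ depends on numbers $\gamma^0_t,\dots,\gamma^N_t\ge0$ chosen below. Put $\pi_i:=(N+1)\gamma^i_t$. We will have $\sum_i\pi_i\le\frac14$. The price stays at 2 until date $L+1$. At date $T_i$, if it has not yet jumped, it either jumps to $K_{i+1}$ and stays there, or moves to

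$$\frac{2-\sum_{l\le i}\pi_lK_{l+1}}{1-\sum_{l\le i}\pi_l}\in[1,2].$$

The jump is omitted if $\pi_i=0$. Every non-terminal node now has either one successor at the same price, or two whose prices lie strictly on either side of its own. So the tree is complete.

Under $\mathbf Q$, given the exit, the jump at $T_i$ has probability $\pi_i$. The quantity $(S_{T_i}-K_i)^+$ equals $1/(N+1)$ after this jump and zero otherwise. Hence

$$\mathbb E^{\mathbf Q}[(K_i-S_{T_i})^+\mid\text{exit at }t]=K_i-2+\gamma^i_t. \tag{5.1}$$

### 5.2 The book

For a job $i$ and $0\le t\le L$, define

$$e^i_t:=\begin{cases}\frac14&\text{if }t\in D_i,\\ e^i_{t+1}+\iota_i&\text{if }t\text{ is a pin date},\\ 0&\text{otherwise.}\end{cases}$$

Put $a^i_t:=e^i_t-e^i_{t-1}+\iota_i$ for $1\le t\le L$. This is zero on short steps. It is positive on long steps, because there $e^i_{t-1}\le\frac14<\iota_i$. For the extra index $0$ put $a^0_L:=L$. All other $a^i_t$ are zero.

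We can now extend the definition of $e$ to all $0\le i\le N$ and $t\le n$ by

$$e^i_t=\sum_{s\le t}a^i_s-\iota_it. \tag{5.2}$$

Then $e^i_t<0$ for $i\ge1$ and $t>L$, and $e^0_t\le e^0_L$ for all $t$. Finally, put

$$\hat c_t:=\tfrac14c_t+\bar w\,1_{\{t\text{ is a pin date}\}},\qquad H_t:=\sum_{s\ge t}\hat c_s,\qquad w_0:=8(N+1)H_1,$$

$$\gamma^i_t:=\theta a^i_t\quad(i\ge1),\qquad\gamma^0_t:=\theta a^0_t+H_t/w_0.$$

Thus $\sum_i\pi_i\le\frac18+O(\theta)\le\frac14$. Note that $H_t=0$ for $t\ge L$, and that $w_0$ is a positive integer.

For $0\le i\le N$, option $i$ consists of $w_i$ puts with strike $K_i$ and expiry $T_i$. A put with strike $\frac14$ and expiry $n$ serves as the null option.

**Proposition 5.2** *This book has price $h(G)=C_\theta+\frac14\theta^3V+O(\theta^4)$, where*

$$C_\theta:=\sum_{i=0}^Nw_i(K_i-1+\theta^3)+\theta^3w_0e^0_L+\sum_{t=1}^{L}H_t(\sigma_{t-1}-\sigma_t).$$

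*Proof* Take any exercise system. Let $\zeta$ be the exit date, with $\zeta=\infty$ if there is no exit. Put $\xi_t:=(M_t-S_t)/\theta^3$ for $t<\zeta$, and $\xi_t:=0$ for $t\ge\zeta$. Then $\xi_t\in[0,1]$.

*Exit probabilities.* For $1\le t\le L+1$, on the event $\{\zeta\ge t\}$, the martingale property of $M$ reads

$$\mathbb E[(M_t-\sigma_t)1_{\{\zeta=t\}}\mid\mathcal F_{t-1}]=\sigma_{t-1}-\sigma_t+\theta^3\big(\xi_{t-1}-\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big).$$

At an exit, $1\le M_t-\sigma_t\le1+O(\theta^2)$. The left side is therefore non-negative, which on a short step is exactly (4.1). On $\{\zeta<t\}$ that inequality is trivial. So $\xi$ and $\tau_1,\dots,\tau_N$ form a schedule, with some score $J\le V$. The same identity gives $\mathbf P(\zeta<\infty)=O(\theta^2)$ and, on $\{\zeta\ge t\}$,

$$\mathbf P(\zeta=t\mid\mathcal F_{t-1})=\sigma_{t-1}-\sigma_t+\theta^3\big(\xi_{t-1}-\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big)+O(\theta^4). \tag{5.3}$$

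*After an exit.* Up to expiry, one put of type $i$ pays $(K_i-M_t)^++O(\theta^3)$, and $(K_i-M_t)^+$ is a submartingale. So holding it to expiry is optimal up to $O(\theta^3)$. At every branching after the exit, the two prices differ by at least 1. Since $M-S=O(\theta^3)$, the conditional branching probabilities are within $O(\theta^3)$ of those under $\mathbf Q$. By (5.1), a put that is live at the exit has conditional expected payoff at most

$$K_i-M_\zeta+\gamma^i_\zeta+O(\theta^3),$$

with equality if it is held to expiry.

*The value of one put.* Write $\tau=\tau_i$. On the spine, the payoff is at most

$$K_iR^{-\tau}-S_\tau=K_i-M_\tau+\theta^3(\xi_\tau-\iota_i\tau)+O(\theta^6),$$

with equality if $\tau\le T_i$. Also $\mathbb EM_{\tau\wedge\zeta}=1+\theta^3\mathbb E\xi_0$. Combining the two cases, the expected payoff is at most

$$K_i-1+\theta^3\mathbb E[\xi_\tau-\iota_i\tau-\xi_0]+\sum_t\gamma^i_t\,\mathbf P(\zeta=t\le\tau)+O(\theta^5).$$

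The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. So on a long step (5.3) gives $\mathbf P(\zeta=t\le\tau)=\theta^2\mathbf P(\tau\ge t)+O(\theta^3)$. On short steps $a^i_t=0$. By (5.2), the bound becomes

$$K_i-1+\theta^3\mathbb E[\xi_\tau+e^i_\tau-\xi_0]+O(\theta^4), \tag{5.4}$$

plus, for $i=0$, the contribution of $H_t/w_0$. For all $w_0$ puts of type 0 together, that contribution is at most

$$\sum_tH_t\mathbf P(\zeta=t)=\sum_tH_t(\sigma_{t-1}-\sigma_t)+\theta^3\Big(H_1\mathbb E\xi_0-\sum_t\hat c_t\mathbb E\xi_t\Big)+O(\theta^4). \tag{5.5}$$

Here we used (5.3) and summation by parts.

*The upper bound.* We have $\xi_\tau+e^0_\tau\le1+e^0_L$. For $i\ge1$,

$$\xi_\tau+e^i_\tau\le1+\tfrac14\xi_\tau1_{\{\tau\in D_i\}}+\sum_{t\text{ pin}}\xi_t. \tag{5.6}$$

Indeed, $e^i_\tau$ equals $\frac14$ on $D_i$, is at most $\frac34$ at pin dates, and is at most zero elsewhere. Multiply (5.4) by $w_i$, sum over $i$, and add (5.5). The pin terms of (5.6) cancel against those in $\hat c_t$, and the coefficient of $\mathbb E\xi_0$ is negative since $w_0\ge H_1$. So the value of the system is at most $C_\theta+\frac14\theta^3J+O(\theta^4)$, where $J\le V$.

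*The lower bound.* Let $\xi^*$ be the process of the canonical schedule, modified by putting $\xi^*_L=1$. On the spine put $M_t:=\sigma_t+\theta^3\sigma_L\xi^*_t$, which lies in the bid-ask interval. Off the spine put $M=S$ and follow $\mathbf Q$.

At each of the first $L+1$ steps, first decide whether to exit, with the probability that makes $M$ a martingale. If there is no exit, toss the coin for that date, if any. The exit probability is non-negative because $\theta^2\ge\theta^3$ on a long step and $\theta^3/2\ge\theta^3\sigma_L/2$ on a short one.

On the spine, exercise option $i\ge1$ at the first date in $D_i$ with $\xi^*=1$, or else at $L$. Exercise option 0 at $L$. Hold the puts that are live at an exit to expiry, and hold the null option to $n$. This system is closed.

Outside an event of probability $O(\theta^2)$ we have $\xi=\xi^*+O(\theta^2)$, so $J=V+O(\theta^2)$. Moreover $\xi$ vanishes at date 0 and at the pin dates, and option 0 is live at every exit with $H_t>0$. Each bound above therefore contributes a loss of only $O(\theta^4)$ to the value. Theorem 3.2 completes the proof. ■

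*Proof of Theorem 5.1* Membership in PSPACE is Corollary 3.3. By Theorem A.2, it is PSPACE-hard to distinguish $\operatorname{val}_{1/2}(\Phi)=w$ from $\operatorname{val}_{1/2}(\Phi)\le w-2^{-k}$. Choose $\theta$ to be $2^{-k}$ divided by a sufficiently large fixed polynomial, so that the error in Proposition 5.2 is less than $\theta^32^{-k}/8$. Comparing $h(G)$ with the midpoint of the two predicted values then decides between the cases. The tree, the book and this threshold can all be written down in polynomial time. ■

## 6 The case of zero or small transaction costs

**Theorem 6.1 (Non-overlapping spreads)**

1. *If $\kappa=1$ and the tree is complete, then $h(G)=\sum_i\max_\tau\mathbb E^{\mathbf Q}G^i_\tau$, which can be computed in polynomial time.*
2. *Suppose that $I(u)\cap I(v)$ has at most one point whenever $v\in u^+$. Then the maximum in Theorem 3.2 is attained with ordinary stopping times of the tree, and BOOK restricted to such markets is in NP.*

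*Proof* In the first case $M=S$, so every exercise system has the transition probabilities of $\mathbf Q$. Each option is then bounded by its Snell envelope, and these bounds can be attained simultaneously.

In the second case, no $s\in I(u)$ lies in the interior of $I(v)$. Otherwise the hypothesis would force $I(u)=\{s\}$, whereas an interior point requires $\kappa>1$ and $s>0$. So when the Markov chain in the proof of Theorem 3.2 splits $s$ into two different prices, they belong to different successors. The chain therefore reaches each node in at most one state $(A,s)$, and exercise depends only on the path. The list of these states and their moves has polynomial size. Its validity and its value can be checked in polynomial time, so it is a certificate for $h(G)\ge x$. ■

The second statement covers every frictionless tree, complete or not. Unless NP = PSPACE, overlapping spreads are therefore essential to Theorem 5.1.

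## 7 Fixed Transaction Costs

In Theorem 5.1 the cost rate depends on the instance. We now fix all market parameters except the horizon, and allow general payoffs.

In the **default model** with up factor $\rho>1$, we have $S_0=1$. A positive price $S$ moves to $\rho S$ or to $0$, and a zero price stays at zero. The tree is complete and has $n+1$ paths. Successive bid-ask intervals **overlap**, meaning that they share more than one point, exactly when the price moves up and $\rho<\kappa$.

Assume $\kappa>1$, and put

$$\alpha:=\frac1{1+\lambda},\qquad\beta:=\frac1{1-\mu},\qquad\delta:=\beta-\alpha.$$

Let $\nu$ be the least integer with $\rho^\nu\ge\kappa$. If $\rho<\kappa$, put $p:=(\rho-1)/(\kappa-1)$. If $\rho\ge\kappa$, we consider only formulas without random variables. Apply Section 4 with this $\rho$ and the dates

$$s_j:=t'_{j-1}+\nu,\quad t_j:=s_j+\nu+1,\quad t'_j:=t_j+\nu,\quad n:=t'_k+\nu.$$

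For a date $t$ that carries a charge of variable $j$, write $s(t):=s_j$. The book $G(\Phi)$ consists of the null option and the following.

- For each job $i$, there is a Bermudan call with strike zero, whose payoff at date $t$ is $w_iS_t1_{\{t\in D_i\}}$.
- For each charged date $t$, with $s=s(t)$, there is an option made of $c_t\rho^{t-s}$ forward-start puts. Each pays $(S_s-S_l)^+$ if exercised at a date $l$ with $s\le l\le t$, and zero otherwise.

**Theorem 7.1 (An exact price)**

$$h(G(\Phi))=\sum_iw_i+\sum_tc_t\big(\kappa\rho^{t-s(t)}-1\big)+(\kappa-1)V.$$

*Proof* Take any exercise system and put $m_0:=\mathbb EM_0$, so that $0<m_0\le1/\alpha$. Change numéraire by defining $d\mathbf P'=(M_n/m_0)\,d\mathbf P$. This measure is carried by the path without default, on which

$$y_t:=S_t/M_t\in[\alpha,\beta],\qquad\xi_t:=(y_t-\alpha)/\delta\in[0,1].$$

For $\mathcal F_t$-measurable $Z$ we have

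$$\mathbb E[ZS_t]=m_0\mathbb E'[Zy_t]. \tag{7.1}$$

Since $S_t\le\rho S_{t-1}$, it follows that

$$\mathbb E'[y_t\mid\mathcal F_{t-1}]\le\rho y_{t-1}. \tag{7.2}$$

In terms of $\xi$ this is (4.1). So under $\mathbf P'$ we have a schedule, with score $J\le V$.

A forward-start put with dates $s$ and $t$ pays at most $S_s-\rho^{s-t}S_t$, with equality if it is exercised at $t$. Using (7.1) and $y_s\le\beta$, the value of the system is at most

$$m_0\Big[\alpha\sum_iw_i+\sum_tc_t\big(\beta\rho^{t-s(t)}-\alpha\big)+\delta J\Big]. \tag{7.3}$$

Replacing $J$ by $V\ge0$, and then $m_0$ by $1/\alpha$, gives the upper bound.

Conversely, let $\mathbf P'$ be the law of the canonical schedule. We prescribe $y$ at certain *marked* dates. Put $y_0=\alpha$, $y_{s_j}=\beta$ and $y_n=1$. Put $y_t=\alpha+\delta\xi_t$ at literal dates and pin dates. At unmarked dates put $y_t=\min(\beta,\rho y_{t-1})$.

Then (7.2) holds. At an unmarked date this is clear. Just after a pin date, both sides equal $\alpha+p\delta=\rho\alpha$. Every other marked date $t>0$ comes at least $\nu$ steps after the previous one, so $\rho y_{t-1}\ge\beta$.

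To each history $F$ of the schedule up to date $t$, with no default so far, assign the probability $\mathbf P'(F)\,y_t/(\alpha\rho^t)$. By (7.2), the continuations of $F$ receive no more mass than $F$. Assign the remainder to default. Put $M_t=S_t/y_t$ before default and $M_t=0$ afterwards. The probability of $F$ times $M_t$ is $\mathbf P'(F)/\alpha$, so $M$ is a martingale.

Exercise the calls as in the canonical schedule, or at $n$ if default comes first. Exercise the puts at expiry and the null option at $n$. The system is closed because $y_n=1$, and every inequality above is an equality. ■

**Theorem 7.2 (Classification)** *Fix rational $\lambda$, $\mu$ and $\rho>1$. In the default model, with arbitrary non-negative payoffs, BOOK is*

1. *in P if $\kappa=1$;*
2. *NP-complete if $1<\kappa\le\rho$;*
3. *PSPACE-complete if $\kappa>\rho$.*

*If $\kappa>1$ and $\rho=(1+\kappa)/2$, there is an $\varepsilon>0$, depending on $\kappa$, such that approximating $h(G)$ within a factor $1+\varepsilon$ is PSPACE-hard.*

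*Proof* The upper bounds are Theorem 6.1 and Corollary 3.3. For hardness take unit weights and $W_j=d_j$. By Theorem 7.1,

$$h(G(\Phi))=a(\Phi)+(\kappa-1)\operatorname{val}_p(\Phi), \tag{7.4}$$

where $a(\Phi)$ and the book can be computed in polynomial time. Theorems A.1 and A.2 now give statements 2 and 3.

If $\rho=(1+\kappa)/2$, then $p=\frac12$. We have $\sum_jW_j\le3w$, and $t-s(t)\le2\nu+1$ for every charged date. Hence $h(G(\Phi))\le Cw$ with $C$ depending only on $\kappa$. Setting the free variables at random shows that $\operatorname{val}_{1/2}(\Phi)\ge w/2$. So a relative error $\varepsilon$ in the price gives a relative error of at most $2C\varepsilon/(\kappa-1)$ in $\operatorname{val}_{1/2}(\Phi)$, and Theorem A.3 applies. ■

## 8 The Size of Linear Programs and Mixtures

The results of this section use no assumption from complexity theory.

In the program of Chalasani and Jha, the feasible set depends only on the market, and the objective is linear in the payoff. For books, no program of this form can be small, whatever variables it uses.

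**Theorem 8.1 (Linear programs)** *Fix $\kappa>1$ and $\rho>1$. For each $k\ge2$ there are $n=O(k)$ and $m=O(k^2)$ with the following property. Suppose that a polyhedron $P$ and a linear map $\Lambda$ satisfy $h(G)=\max_{z\in P}\Lambda(G)\cdot z$ for all books of $m$ options in the default model with horizon $n$. Then $P$ has at least $1.5^k$ facets.*

*Proof* Take $k$ free variables and all $4\binom k2$ clauses with two literals. Give them a weight vector $\mathbf w\ge0$, and put $W_j=d_j$. Then $G(\Phi)$ and the term $a(\Phi)$ in (7.4) are linear in $\mathbf w$.

Let $Y$ be the convex hull of the 0–1 vectors that record which clauses an assignment satisfies. By (7.4), there is an affine image $P'$ of $P$ with

$$\max_{y\in P'}\mathbf w\cdot y=\max_{y\in Y}\mathbf w\cdot y\qquad\text{for all }\mathbf w\ge0.$$

So the polyhedra $P'$ and $Y$ become equal when the non-positive orthant is added to each. Every assignment satisfies exactly three quarters of the clauses. Hence $Y$ is the face of $P'$ on which the sum of the coordinates is largest, and $Y$ is an affine image of a face of $P$.

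The four clauses on $x_i$ and $x_j$ determine $x_i$, $x_j$ and $x_ix_j$ by affine formulas. So the correlation polytope is also an affine image of that face. A face of $P$ has no more facets than $P$, and Theorem A.4 gives the bound. ■

By Carathéodory's theorem, one randomized stopping time is a mixture of no more ordinary stopping times than there are nodes. For a book, even nearly optimal mixtures can need exponentially many exercise patterns.

**Theorem 8.2 (Mixtures)** *Fix $1<\rho<\kappa$. There is an $\varepsilon>0$ with the following property. For each $k$ there is a book of $3k+1$ options in the default model, with horizon $O(k)$, such that in every exercise system of value at least $(1-\varepsilon)h(G)$ the vector of exercise dates takes at least $2^{\varepsilon k}$ values on the path without default.*

*Proof* Take $k$ random variables, no clauses, and $W_j=1$. Suppose the vector takes $Z$ values on this path.

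We use the halving rule of online prediction (Littlestone, 1988). At date $t_j-1$, predict whether guard $j$ will stop at $t_j$ by a majority vote among those of the $Z$ vectors that agree with the answers for the earlier guards. Each mistake eliminates at least half the voters, so there are at most $\log_2Z$ mistakes.

In (4.4), under $\mathbf P'$, we have $g_0=g_1=0$ and $z_0=2$. Choose $z_1=3$ if the prediction is yes, and $z_1=1$ if it is no. The quantity $3-z_b+pz_1$ is then $3p$ or $1+p$ after a correct prediction, and $1+3p$ or $2+p$ after a mistake. With $p_*:=\min(p,1-p)$, it is at most $1+2p-p_*$, plus 1 in case of a mistake. Therefore

$$J\le V-p_*k+\log_2Z.$$

The right side is non-negative, so (7.3) bounds the value of the system by $h(G)-(\kappa-1)(p_*k-\log_2Z)$. Since $h(G)=O(k)$, the claim follows for small $\varepsilon$. ■

## 9 Example

**Example 9.1** *(One coin toss, seen by the seller.)* Let $\lambda=2$, $\mu=0$ and $\rho=2$. Take one random variable, no clauses, and $W_1=1$. Apart from the null option, the book has 24 forward-start puts expiring at date 4 and 64 expiring at date 7, all starting at date 2. It also has a call paying $3S_t$ at date 5 or 7. Theorem 7.1 gives $h(G)=3+66+190+4=263$.

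Here is the hedge along the path without default. The seller buys $263/3$ shares at date 0. At date 2 she sells 88 shares and holds 352 in cash against the puts. At date 4 the first puts expire, which frees 96 of this cash. She keeps 64 of it and invests 32, which leaves her with $1/3$ of a share.

- If the call is exercised at date 5, she pays 96 by using the 64 and selling one share. The 256 freed at date 7 buys back her short position of $2/3$.
- Otherwise she invests the 64 at date 5 and then holds one share. At date 7 this share and the 256 pay the 384 due on the call.

Had exercise at date 5 been announced, she would have kept all 96, and 262 would have sufficed. Had date 7 been announced, she would have invested all of it, and 261 would have sufficed. Her decision at date 4 is thus a bet on the holder's next move, and the holder's best reply is to toss a coin. The cash she keeps is $z_1S_5$, with $z_1=2$ as in the proof of Theorem 4.2. ■

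## 10 Concluding Remarks

The representation of Chalasani and Jha extends to any fixed number of options at polynomial cost. When the number of options grows, the randomization that they discovered makes the pricing problem PSPACE-complete, even with one stock and a tree with few paths.

Our two constructions have different restrictions. Theorem 5.1 uses only ordinary puts, but it needs a small cost rate and a tree chosen for the instance, and it concerns the price to high accuracy. Theorem 7.2 fixes the market parameters and, for one up factor, rules out approximation within some constant factor unless P = PSPACE. However, it uses Bermudan and forward-start options. We do not know whether books of ordinary puts remain hard at a fixed cost rate, or in the Cox–Ross–Rubinstein model. It would also be useful to know the best approximation ratio attainable in polynomial time on general trees.

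## A Appendix: Results from complexity theory

In Theorems A.1–A.3 all clauses have unit weight and at most three literals.

**Theorem A.1** (Cook, 1971) *For formulas with only free variables, it is NP-hard to decide whether all clauses can be satisfied.*

**Theorem A.2** *For fixed $p\in(0,1)$, it is PSPACE-hard to distinguish $\operatorname{val}_p(\Phi)=w$ from $\operatorname{val}_p(\Phi)\le w-\min(p,1-p)^k$.*

This follows from the PSPACE-completeness of quantified 3-satisfiability (Stockmeyer and Meyer, 1973) by making the universal variables random. If the quantified formula is false, then every strategy violates a clause for at least one sequence of tosses.

**Theorem A.3** (Condon et al., 1997) *There is a constant $c<1$ such that approximating $\operatorname{val}_{1/2}(\Phi)$ within ratio $c$ is PSPACE-hard.*

**Theorem A.4** (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2012) *If the correlation polytope $\operatorname{conv}\{xx^{T}:x\in\{0,1\}^k\}$ is an affine image of a polyhedron, that polyhedron has at least $1.5^k$ facets.*
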